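# Exact Control Conditions for an Anchored Method for Variational Inequality and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zegeye and Shahzad proposed an iteration for finding a point that solves a variational inequality for an inverse strongly accretive mapping and is fixed by finitely many strict pseudocontractions. We work on a sunny nonexpansive retract of a uniformly convex, $q$-uniformly smooth Banach space, assume that such a point exists, and keep the usual upper bounds on the step sizes. We give a necessary and sufficient condition on the control sequences for strong convergence, on all such problems, to the solution selected by the sunny nonexpansive retraction. Weak continuity of the duality mapping is not needed, and steps may vanish, oscillate, or be skipped. If the weights of the pseudocontractions also vary, the analogous condition is not sufficient, even in Hilbert space. The construction showing this also gives four closed convex sets with a common point for which an unrestricted product of the metric projections does not converge weakly.

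## 1. Introduction

Let $E$ be a smooth real Banach space and let $q>1$. We write $J=J_q:E\to E^*$ for the generalized duality mapping, determined by $\langle x,Jx\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$. Let $C\subseteq E$ be nonempty, closed and convex. A mapping $A:C\to E$ is *$\eta$-inverse strongly accretive*, where $\eta>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\eta\|Ax-Ay\|^q,\qquad x,y\in C. \tag{1}$$
A mapping $T:C\to C$ is *$\lambda$-strictly pseudocontractive* if $I-T$ is $\lambda$-inverse strongly accretive. Its fixed point set is $F(T)$. The solution set of the variational inequality for $A$ is
$$VI(C,A)=\{x\in C:\langle Ax,J(y-x)\rangle\ge0\ \text{ for all } y\in C\}.$$

Aoyama et al. [1] approximated points of $VI(C,A)$ weakly, using a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. In 2013, Zegeye and Shahzad [2] considered the process
$$\begin{aligned}z_n&=c_nx_n+(1-c_n)Sx_n,\\ x_{n+1}&=Q_C\big[(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Q_C(I-\gamma A)z_n\big)\big],\end{aligned}\tag{2}$$
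where $S$ is a relaxed average of strict pseudocontractions $T_1,\dots,T_N$. Their Theorem 12 gives strong convergence to $Q_{\mathcal F}0$ when $\mathcal F=\bigcap_iF(T_i)\cap VI(C,A)$ is nonempty. There $E$ is uniformly convex and $q$-uniformly smooth, with a weakly sequentially continuous duality mapping. The controls satisfy $\beta_n,c_n\in[a,b]\subset(0,1)$ and
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|c_{n+1}-c_n|=o(\alpha_n).\tag{3}$$

Process (2) is anchored in the manner of Halpern [3], who observed that the first two conditions in (3) are necessary for his iteration. Chidume and Chidume [4] and Suzuki [5] showed that they suffice for one averaged mapping, without weak continuity of $J$. This was extended to strongly nonexpansive mappings by Saejung [6], to forward-backward steps bounded away from zero by López et al. [7], and to strongly nonexpansive sequences $\{W_n\}$ by Aoyama and Toyoda [8]. In this approach, the relation $y_n-W_ny_n\to0$ has to force a bounded sequence $\{y_n\}$ to satisfy all the constraints approximately. That fails in general when $\beta_n$ or $c_n$ approaches $1$, when the step size approaches $0$, or when one operator is left out for long periods.

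Leaving operators out is related to the theory of unrestricted products. In Hilbert space, such products of finitely many orthogonal projections converge weakly (Amemiya and Ando [9]). The nonlinear problem was studied by Bruck [10] and by Dye and Reich [11], who proved weak convergence for the metric projections onto three closed convex sets with a common point. Borodin and Kopecká [12] record the case of more sets as open.

*Question.* Exactly which control sequences make (2), with a variable step size, converge strongly on every problem?

Theorem 8 answers this question without weak continuity of $J$. Roughly, every late time interval that carries a fixed amount of anchoring must carry a very large amount of each of the two operator steps. Theorem 11 shows that this principle does not extend from two independently weighted operators to three. Its proof also gives a negative answer to the problem on unrestricted products for four sets (Corollary 12).

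## 2. Preliminaries

From now on $E$ is uniformly convex and $q$-uniformly smooth, $1<q\le2$. Then $E$ is reflexive, and $J$ is odd, positively homogeneous of degree $q-1$, and uniformly continuous on bounded sets. By convexity and [13], there is $C_q>0$ such that
$$\|x\|^q+q\langle y,Jx\rangle\le\|x+y\|^q\le\|x\|^q+q\langle y,Jx\rangle+C_q\|y\|^q.\tag{4}$$
In Hilbert space we take $q=2$ and $C_2=1$. For bounded sequences $\{a_k\}$ and $\{b_k\}$,
$$\|a_k\|\le\|b_k\|+o(1),\quad\langle a_k,Jb_k\rangle\ge\|b_k\|^q-o(1)\quad\Longrightarrow\quad a_k-b_k\to0.\tag{5}$$
Indeed, along a subsequence with $\|b_k\|\to r>0$ we have $\liminf\|a_k+b_k\|\ge2r$, and uniform convexity applies. The case $r=0$ is immediate.

A retraction $Q$ of $E$ onto a subset is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

**Lemma 1** (see [14]). *A retraction $Q_D$ of $E$ onto a closed convex set $D$ is sunny and nonexpansive if and only if*
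$$\langle x-Q_Dx,J(y-Q_Dx)\rangle\le0,\qquad x\in E,\ y\in D.\tag{6}$$

Adding two such inequalities shows that (6) determines the point $Q_Dx\in D$ uniquely, and that
$$\|Q_Dx-Q_Dy\|^q\le\langle x-y,J(Q_Dx-Q_Dy)\rangle.\tag{7}$$
In particular, $VI(C,A)=F(Q_C(I-tA))$ for every $t>0$.

**Lemma 2** (see [15]). *Let $U:E\to E$ be nonexpansive with $F(U)\ne\emptyset$. Then the closed convex set $F(U)$ is a sunny nonexpansive retract of $E$. For each $y\in E$, the points $y_s=sy+(1-s)Uy_s$ converge strongly to $Q_{F(U)}y$ as $s\downarrow0$.*

**Lemma 3.** *Let $U$ be as in Lemma 2 and suppose $a_k-Ua_k\to0$. Then, for each $y\in E$,*
$$\|a_k-Q_{F(U)}y\|\le\|a_k-y\|+o(1).$$

*Proof.* The equation for $y_s$ gives $\|a_k-y_s\|\le\|a_k-y\|+s^{-1}\|a_k-Ua_k\|$. Let $k\to\infty$ and then $s\downarrow0$. □

The next lemma collects standard facts; compare [2, Lemmas 7–9].

**Lemma 4.** *(a) An $\eta$-inverse strongly accretive mapping $A$ is Lipschitz, and for $t\ge0$,*
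$$\|(I-tA)x-(I-tA)y\|^q\le\|x-y\|^q-t(q\eta-C_qt^{q-1})\|Ax-Ay\|^q.\tag{8}$$

*(b) Let $T_1,\dots,T_N:C\to C$ be $\lambda$-strictly pseudocontractive with a common fixed point. Let $\theta_i>0$, $\sum\theta_i=1$, and $0<\mu<\min\{1,(q\lambda/C_q)^{1/(q-1)}\}$. Then*
$$S=(1-\mu)I+\mu\sum_i\theta_iT_i$$
*is a nonexpansive self-mapping of $C$ with $F(S)=\bigcap_iF(T_i)$, and for some $\kappa_0>0$,*
$$\|Sx-p\|^q\le\|x-p\|^q-\kappa_0\|x-Sx\|^q,\qquad x\in C,\ p\in F(S).\tag{9}$$

*Proof.* Part (a) follows from (1) and (4). For (b), put $B_i=I-T_i$ and $B=\sum\theta_iB_i$. Then
$$\langle Bx-By,J(x-y)\rangle\ge\lambda\sum_i\theta_i\|B_ix-B_iy\|^q\ge\lambda\|Bx-By\|^q.$$
Taking for $y$ a common fixed point shows that $Bx=0$ forces every $B_ix=0$. Now apply (8) to $S=I-\mu B$. □

The next lemma is what allows the step size to vanish. It is an asymptotic Banach space counterpart of a familiar property of paramonotone operators [16]. The Hilbert space argument uses the linearity of $J$, and we use a tangent cone in its place.

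**Lemma 5.** *Let $C$ be a sunny nonexpansive retract of $E$, let $A:C\to E$ be inverse strongly accretive, and let $p\in VI(C,A)$ and $\gamma>0$. If $\{x_k\}\subset C$ is bounded and $\langle Ax_k,J(x_k-p)\rangle\to0$, then $x_k-Q_C(x_k-\gamma Ax_k)\to0$.*

*Proof.* Put $a=Ap$ and $d_k=x_k-p$. Both $\langle Ax_k-a,Jd_k\rangle$ and $\langle a,Jd_k\rangle$ are nonnegative, so both tend to $0$. By (1), $Ax_k\to a$.

Let $D$ be the closure of the increasing union of the sets $r(C-p)$, $r\in\mathbb N$. It is a closed convex cone. The mapping $x\mapsto r(Q_C(p+x/r)-p)$ is a nonexpansive retraction onto $r(C-p)$ and fixes $0$. The pointwise weak limit of these mappings along a free ultrafilter is nonexpansive, takes values in $D$, and fixes $D$ pointwise. By Lemma 2, $Q_D$ exists.

Since $\langle a,Jd\rangle\ge0$ for $d\in D$, we have $Q_D(-\gamma a)=0$. Hence $e_k=Q_D(d_k-\gamma a)$ satisfies $\|e_k\|\le\|d_k\|$. Testing (6) with $e_k+d_k\in D$ gives
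$$\langle e_k,Jd_k\rangle\ge\|d_k\|^q-\gamma\langle a,Jd_k\rangle.$$
By (5), $e_k-d_k\to0$.

Let $y_k=Q_C(x_k-\gamma Ax_k)$, a bounded sequence. Testing (6) for $Q_D$ with $y_k-p\in D$ gives
$$\langle d_k-e_k-\gamma a,\,J(y_k-p-e_k)\rangle\le0,$$
so $\liminf\langle a,J(y_k-x_k)\rangle\ge0$. Finally, (6) for $Q_C$, tested with $x_k$, gives
$$\|x_k-y_k\|^q\le\gamma\langle Ax_k,J(x_k-y_k)\rangle\le o(1).\qquad\square$$

The last two lemmas concern Hilbert spaces and are used only for Theorem 11 and Corollary 12.

**Lemma 6.** *There are a separable real Hilbert space $X$, a weakly null sequence $\{w_k\}_{k\ge0}\subset X$ with $w_0=0$ and $d_k:=w_{k+1}-w_k\ne0$, and vectors $\chi_0,\chi_1,\chi_2\in X$ with sum $0$, such that:*

*(a) $\langle d_k,w_l\rangle\ge0$ whenever $l\ge k$ or $l-k\equiv0,1\pmod 3$;*

*(b) $\langle\chi_i,w_l\rangle>0$ whenever $l\ge1$ and $l-i\equiv0,1\pmod3$.*

*Proof.* The functions $g_s(x)=(4/\pi)^{1/4}e^{-2(x-s)^2}$ in $L_2(\mathbb R)$ satisfy $\langle g_s,g_t\rangle=e^{-(s-t)^2}$ and tend weakly to $0$ as $s\to\infty$. Put $y_0=0$ and, for $j\ge1$,
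$$s_j=\sum_{1\le k<j}\frac1k,\qquad y_j=\exp\Big(2\sum_{1\le k<j}\frac1{k^2}\Big)g_{s_j}.$$
Then $y_j\rightharpoonup0$ and $\|y_j\|\le r:=e^{\pi^2/3}$. Let $D_j=y_{j+1}-y_j$. For $j\ge1$ we have $\langle D_j,y_j\rangle=\|y_j\|^2(e^{1/j^2}-1)>0$. Also $\langle D_j,y_{j'}\rangle>0$ for $j'>j\ge0$, since the norms $\|y_j\|$ and the numbers $s_j$ increase. Thus, for $j'\ge1$,
$$m_{j'}:=\min\{\langle D_j,y\rangle:0\le j\le j',\ y\in[y_{j'},y_{j'+1}]\}>0.$$
Choose integers $N_j\ge2/m_j$ such that $N_j\ge16r^24^jN_{j-1}^2$ for $j\ge2$.

Let $(\cdot|\cdot)$ be the inner product of complex $\ell_2$, linear in the first variable, and let $\{e_j\}_{j\ge1}$ be the standard basis. Define a Hermitian matrix $G$ with unit diagonal by
$$(Ge_j|e_{j'})=4^{-j}e^{-7\pi\mathrm i/12},\qquad j>j'.$$
Its absolute off-diagonal row sums are less than $1/2$, so $G$ is bounded, positive and invertible. The unit vectors $b_j=G^{1/2}e_j$ satisfy $(b_j|b_{j'})=(Ge_j|e_{j'})$, and there is a vector $b$ with $(b|b_j)=2^{-j}$ for all $j$.

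Let $X=L_2(\mathbb R)\oplus\ell_2$, with the real inner product $\operatorname{Re}(\cdot|\cdot)$ on the second summand, and let $\omega=e^{2\pi\mathrm i/3}$. Split the positive integers into consecutive blocks of lengths $N_1^3,N_2^3,\dots$. If $k$ has position $t\in\{0,\dots,N_j^3-1\}$ in block $j$, set
$$w_k=\big(y_j+tN_j^{-3}D_j,\ N_j^{-2}\omega^kb_j\big).$$
Then $w_k\rightharpoonup0$ and $d_k\neq0$. The vectors $\chi_i=(0,(\omega^i+\omega^{i+1})b)$ have sum $0$. They satisfy (b) because $\operatorname{Re}(1+\omega^{\pm1})=1/2$.

In (a), the case $l=0$ is trivial, so let $l$ lie in block $j'$. First, $\langle d_0,w_l\rangle\ge m_{j'}-N_{j'}^{-2}\ge0$. Next let $k$ lie in block $j$. The first component of $d_k$ is $N_j^{-3}D_j$. The second is $N_j^{-2}\omega^k(\omega-1)b_j$, except at the end of the block, where it is $-N_j^{-2}\omega^kb_j+N_{j+1}^{-2}\omega^{k+1}b_{j+1}$. If $j'\ge j$, then
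$$\langle d_k,w_l\rangle\ge N_j^{-3}m_{j'}-2N_j^{-2}N_{j'}^{-2}\ge N_j^{-3}(m_{j'}-2/N_{j'})\ge0.$$
If $j'<j$, then $l<k$, so by assumption $\omega^{k-l}\in\{1,\bar\omega\}$. The numbers $\omega-1$, $\bar\omega(\omega-1)$, $-1$, $-\bar\omega$ have modulus at least $1$ and arguments $150^\circ,30^\circ,180^\circ,60^\circ$. After rotation through $-105^\circ$, each has real part at least $\cos75^\circ>1/4$. Therefore
$$\begin{aligned}\langle d_k,w_l\rangle&\ge-2r^2N_j^{-3}+N_{j'}^{-2}\big(4^{-j-1}N_j^{-2}-N_{j+1}^{-2}\big)\\&\ge-2r^2N_j^{-3}+\tfrac18\,4^{-j}N_{j-1}^{-2}N_j^{-2}\ge0.\qquad\square\end{aligned}$$

For a continuous convex function $f$ on a Hilbert space, $\operatorname{prox}_fx$ denotes the minimizer of $f+\frac12\|\cdot-x\|^2$. Both $\operatorname{prox}_f$ and $I-\operatorname{prox}_f$ are firmly nonexpansive, that is, $1$-inverse strongly accretive. If $f$ is differentiable, then $\operatorname{prox}_f=(I+\nabla f)^{-1}$.

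**Lemma 7.** *Let $H$ be a real Hilbert space. Suppose that the following are given for each $s\ge1$:*

- *points $p_s$ and $p_s'=p_s+l_sv_s$, where $\|v_s\|=1$ and $\langle v_s,p_s'\rangle=0$, and a number $\delta_s$ with $0<\delta_s<l_s$;*
- *a nonempty set $\mathcal I_s\subseteq\{0,1,2\}$ and vectors $\zeta_{s,i}$, $i\in\mathcal I_s$, that are orthogonal to $p_s$ and $v_s$ and have sum $0$.*

*Put $\psi_{s,i}(x)=-\langle v_s+\zeta_{s,i},x\rangle-\delta_s$, and assume that*
$$\psi_{s',i}<0\ \text{ on }[p_s,p_s']\qquad\text{whenever } s'<s\text{ and } i\in\mathcal I_{s'}\cap\mathcal I_s.\tag{10}$$
*Then there are continuous convex functions $g_0,g_1,g_2:H\to[0,\infty)$ vanishing at $0$, and integers $\tau_s\ge1$, such that the mappings $\Pi_i=\operatorname{prox}_{g_i^2/2}$ satisfy*
$$\Big\|\Big(\prod_{i\in\mathcal I_s}\Pi_i\Big)^{\tau_s}p_s-p_s'\Big\|\le3\delta_s,\qquad s\ge1.\tag{11}$$
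*The product is taken in increasing order of $i$.*

*Proof.* We choose numbers $\varepsilon_s>0$ and $\tau_s$ inductively. Write
$$f_{s,i}=\tfrac12\sum_{s'\le s,\ i\in\mathcal I_{s'}}\varepsilon_{s'}(\psi_{s',i}^+)^2.$$
Fix $s$, write $\varepsilon=\varepsilon_s$, and let $i\in\mathcal I_s$. By (10), $f_{s-1,i}$ vanishes on a neighborhood of $[p_s,p_s']$. So, for small $\varepsilon$ and for $y$ within $O(\varepsilon)$ of this segment,
$$\operatorname{prox}_{f_{s,i}}y=y+\frac{\varepsilon\,\psi_{s,i}^+(y)}{1+\varepsilon\|v_s+\zeta_{s,i}\|^2}\,(v_s+\zeta_{s,i}).$$
On $[p_s,p_s'-\delta_sv_s]$ all the $\psi_{s,i}$ equal $\psi(x)=-\langle v_s,x\rangle-\delta_s\ge0$. Since the $\zeta_{s,i}$ have sum $0$, the nonexpansive mapping $P=\prod_{i\in\mathcal I_s}\operatorname{prox}_{f_{s,i}}$ satisfies
$$Px=x+|\mathcal I_s|\,\varepsilon\,\psi(x)v_s+O(\varepsilon^2)$$
uniformly on this segment. Comparison with the exact recursion, which stays in the segment, gives
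$$P^\tau p_s=p_s'-\delta_sv_s-(l_s-\delta_s)(1-|\mathcal I_s|\varepsilon)^\tau v_s+O(\tau\varepsilon^2).$$
Take $\tau_s=\lceil\varepsilon_s^{-3/2}\rceil$. For all sufficiently small $\varepsilon_s$ we get $\|P^{\tau_s}p_s-p_s'\|\le2\delta_s$. We also require, for $i\in\mathcal I_s$,
$$\varepsilon_s\|v_s+\zeta_{s,i}\|^2\le2^{-s}\min\Big\{1,\ \min_{s'<s}\frac{\delta_{s'}}{3\tau_{s'}\|p_{s'}\|}\Big\}.\tag{12}$$

Set $g_i=\big(\sum_{s:\,i\in\mathcal I_s}\varepsilon_s(\psi_{s,i}^+)^2\big)^{1/2}$. This function is convex and Lipschitz, and $g_i(0)=0$. By (12), the tail $f=g_i^2/2-f_{s,i}$ is differentiable, with $\|\nabla f(x)\|\le\delta_s\|x\|/(3\tau_s\|p_s\|)$. All the proximal mappings involved fix $0$, and
$$\Pi_ix=\operatorname{prox}_{f_{s,i}}\big(x-\nabla f(\Pi_ix)\big).$$
Hence $\Pi_i$ and $\operatorname{prox}_{f_{s,i}}$ differ by at most $\delta_s/(3\tau_s)$ on the invariant ball $\|x\|\le\|p_s\|$. The product in (11) has at most $3\tau_s$ factors, so (11) follows. □

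## 3. Main Results

We consider the following data.

**(H)** $E$ is a uniformly convex and $q$-uniformly smooth real Banach space, and $C$ is a nonempty closed convex sunny nonexpansive retract of $E$. The mappings $T_1,\dots,T_N$ and $S$ are as in Lemma 4(b). The mapping $A:C\to E$ is $\eta$-inverse strongly accretive, $0<\gamma<(q\eta/C_q)^{1/(q-1)}$, and
$$\mathcal F=\bigcap_{i=1}^NF(T_i)\cap VI(C,A)\ne\emptyset.$$

If the $T_i$ have different constants $\lambda_i$, one takes $\lambda=\min\lambda_i$. Given $u\in E$, $x_0\in C$, and sequences $\{\alpha_n\}\subset[0,1)$ and $\{\beta_n\},\{c_n\},\{t_n\}\subset[0,1]$, define
$$\begin{aligned}z_n&=c_nx_n+(1-c_n)Sx_n,\\ x_{n+1}&=Q_C\big[\alpha_nu+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Q_C(I-t_n\gamma A)z_n\big)\big].\end{aligned}\tag{13}$$
Process (2) is the case $u=0$, $t_n\equiv1$. Any anchor $u$ can be moved to $0$ by translating the data. The effective weights of $S$ and $A$ at time $n$ are
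$$\sigma_{1,n}=(1-\beta_n)(1-c_n),\qquad\sigma_{2,n}=(1-\beta_n)t_n.$$

For a sequence $\sigma$ and a finite interval $\Lambda$ of integers, put $\sigma(\Lambda)=\sum_{n\in\Lambda}\sigma_n$. We write $\alpha\prec\sigma$ if, for every sequence of finite intervals $\Lambda_\nu$,
$$\min\Lambda_\nu\to\infty\ \text{ and }\ \inf_\nu\alpha(\Lambda_\nu)>0\quad\Longrightarrow\quad\sigma(\Lambda_\nu)\to\infty.$$

**Theorem 8.** *For sequences $\{\alpha_n\}\subset[0,1)$ and $\{\beta_n\},\{c_n\},\{t_n\}\subset[0,1]$, the following are equivalent.*

*(i) For all data satisfying (H) and all $u\in E$, $x_0\in C$, the sequence (13) converges strongly to $Q_{\mathcal F}u$.*

*(ii) Assertion (i) holds for $E=C=\mathbb R$.*

*(iii) $\sum\alpha_n=\infty$, $\alpha\prec\sigma_1$ and $\alpha\prec\sigma_2$.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and take $N=1$, $\mu=\gamma=1/2$, $u=1$ and $x_0=0$. For $T_1=I$ and $A=0$ we get $1-x_{n+1}=\prod_{k\le n}(1-\alpha_k)\to0$, so $\sum\alpha_n=\infty$. For $(T_1,A)=(0,0)$ and $(T_1,A)=(I,I)$ we have $\mathcal F=\{0\}$ and, with $j=1$ and $j=2$ respectively,
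$$x_{n+1}-x_n=\alpha_n(1-x_n)-\tfrac12(1-\alpha_n)\sigma_{j,n}x_n,\qquad x_n\in[0,1].$$
Put $\delta_m=\sup_{n\ge m}x_n$, so that $\delta_m\to0$. Summing over an interval $\Lambda\subset[m,\infty)$ gives
$$(1-\delta_m)\,\alpha(\Lambda)\le\delta_m\big(1+\sigma_j(\Lambda)\big).$$
Hence $\alpha\prec\sigma_j$, and (iii) holds.

We now assume (iii) and prove (i) in five steps.

*Step 1: elementary estimates.* Put $F_1=F(S)$, $F_2=VI(C,A)$, and
$$G_t=Q_C(I-t\gamma A),\qquad Z_n=c_nI+(1-c_n)S,\qquad W_n=\beta_nI+(1-\beta_n)G_{t_n}Z_n,$$
where $0\le t\le1$. These are nonexpansive self-mappings of $C$ that fix $\mathcal F$ pointwise. The nonexpansive mappings
$$SQ_C,\qquad G_1Q_C,\qquad\tfrac12(S+G_1)Q_C\tag{14}$$
of $E$ have fixed point sets $F_1$, $F_2$ and $\mathcal F$, the last by (9). By Lemma 2, the retractions $Q_{F_1}$, $Q_{F_2}$ and $Q_{\mathcal F}$ exist.

Let $p=Q_{\mathcal F}u$, take $R>\max\{\|x_0-p\|,\|u-p\|\}$, and put $K=\{x\in C:\|x-p\|\le R\}$. This set is invariant under $G_t$, $Z_n$ and $W_n$. By induction $x_n\in K$, and
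$$\|x_{n+1}-W_nx_n\|\le2R\alpha_n.\tag{15}$$
For $x\in C$,
$$\|W_nx-x\|\le\sigma_{1,n}\|x-Sx\|+(1-\beta_n)\|G_{t_n}x-x\|.$$
The last term is at most $\sigma_{2,n}\gamma\|Ax\|$ and vanishes on $F_2$. So there are constants $M$ and $M_f$ such that
$$\|x_{n+1}-x_n\|\le M(\sigma_{1,n}+\sigma_{2,n})+2R\alpha_n,\tag{16}$$
$$\|x_{n+1}-f\|\le\|x_n-f\|+M_f\,\sigma_{3-j,n}+2R\alpha_n,\qquad f\in F_j,\ j=1,2.\tag{17}$$

*Step 2: descent.* The functions
$$h_1(x)=\|x-Sx\|,\qquad h_2(x)=\langle Ax,J(x-p)\rangle$$
are nonnegative and uniformly continuous on $K$. Put $\Delta_n(x)=\|x-p\|^q-\|W_nx-p\|^q$. We claim that for each $\delta>0$ there is $\kappa>0$ such that, for all $n$, all $x\in K$ and $j=1,2$,
$$\|W_nx-x\|\ge\delta\ \Longrightarrow\ \Delta_n(x)\ge\kappa,\tag{18}$$
$$h_j(x)\ge\delta\ \Longrightarrow\ \Delta_n(x)\ge\kappa\,\sigma_{j,n}.\tag{19}$$

Write $\Gamma_t(z)=\|z-p\|^q-\|G_tz-p\|^q\ge0$. Convexity and (9) give
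$$\begin{aligned}\Delta_n(x)&\ge(1-\beta_n)\big[\kappa_0(1-c_n)h_1(x)^q+\Gamma_{t_n}(Z_nx)\big]\\&\ge(1-\beta_n)\big[\kappa_0\|x-Z_nx\|^q+\Gamma_{t_n}(Z_nx)\big].\end{aligned}\tag{20}$$
This proves (19) for $j=1$.

Next, for $y_k\in K$ and $s_k\in[0,1]$,
$$\Gamma_{s_k}(y_k)\to0\quad\Longrightarrow\quad y_k-G_{s_k}y_k\to0.\tag{21}$$
To see this, let $a_k=y_k-p-s_k\gamma(Ay_k-Ap)$ and $b_k=G_{s_k}y_k-p$. Then $\|b_k\|\le\|a_k\|\le\|y_k-p\|$, and the differences between these norms tend to $0$. By (8), $s_k\|Ay_k-Ap\|^q\to0$, so $a_k-(y_k-p)\to0$. By (7), $\langle a_k,Jb_k\rangle\ge\|b_k\|^q$. Hence (5) gives (21).

Suppose (18) fails along some sequence of pairs $(n,x)$. Along that sequence $1-\beta_n\ge\delta/(2R)$ and $\Delta_n(x)\to0$. Then (20) and (21) give $x-Z_nx\to0$ and $Z_nx-G_{t_n}Z_nx\to0$. Thus $W_nx-x\to0$, a contradiction.

For (19) with $j=2$, observe that (4) and (6) give
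$$\Gamma_t(z)\ge q\langle z-G_tz,J(G_tz-p)\rangle\ge qt\gamma\langle Az,J(G_tz-p)\rangle.$$
If $s_k>0$ and $\Gamma_{s_k}(y_k)/s_k\to0$, this inequality and (21) imply $h_2(y_k)\to0$. So there is $\kappa_1>0$ with $\Gamma_t(z)\ge\kappa_1t$ whenever $z\in K$, $t\in[0,1]$ and $h_2(z)\ge\delta/2$.

Now let $h_2(x)\ge\delta$. If $h_2(Z_nx)\ge\delta/2$, then (20) gives $\Delta_n(x)\ge\kappa_1\sigma_{2,n}$. Otherwise uniform continuity gives $\|x-Z_nx\|\ge\delta'$, with $\delta'>0$ independent of $n$ and $x$. Then (20) gives $\Delta_n(x)\ge\kappa_0(\delta')^q\sigma_{2,n}$. The claim follows.

*Step 3: a Lyapunov function.* For $j=1,2$, the mapping $P_j=Q_{\mathcal F}Q_{F_j}$ is a nonexpansive retraction of $E$ onto $\mathcal F$. For integers $r\ge2$, define $y_{j,r}$ by
$$y_{j,r}=r^{-1}u+(1-r^{-1})P_jy_{j,r}.\tag{22}$$
By Lemma 2, $y_{j,r}\to p$ and $P_jy_{j,r}\to p$ as $r\to\infty$. List $p$ and all the points $P_jy_{j,r}$ as a bounded sequence $f_0=p,f_1,f_2,\dots$ in $\mathcal F$. Put
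$$V(x)=\sum_{i\ge0}2^{-i}\|x-f_i\|,\qquad\ell_n=V(x_n)-V(W_nx_n).$$
No term of $V$ increases under $W_n$. Therefore
$$0\le\|x_n-f_i\|-\|W_nx_n-f_i\|\le2^i\ell_n,\qquad\Delta_n(x_n)\le qR^{q-1}\ell_n.\tag{23}$$
Since $V$ is $2$-Lipschitz, (15) gives $\ell_n\le V(x_n)-V(x_{n+1})+4R\alpha_n$. Thus, for every interval $\Lambda$,
$$\ell(\Lambda)\le4R\big(1+\alpha(\Lambda)\big).\tag{24}$$

By (iii), both series $\sum_n\sigma_{j,n}$ diverge. Let $\Lambda(m)$ be the shortest interval starting at $m$ on which both $\sigma_1$ and $\sigma_2$ have sum at least $1$. By minimality, one of these two sums is less than $2$. So (iii) implies
$$\varepsilon_m:=\sup_{k\ge m}\alpha(\Lambda(k))\longrightarrow0.\tag{25}$$
In particular, $\alpha_n\to0$.

*Step 4: intervals with little descent.* Put $\phi_n=\langle u-p,J(x_n-p)\rangle$. We show that
$$m_\nu\to\infty\ \text{ and }\ \ell(\Lambda(m_\nu))\to0\quad\Longrightarrow\quad\limsup_\nu\phi_{m_\nu}\le0.\tag{26}$$
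Pass to a subsequence along which the upper limit is a limit, and write $\Lambda_\nu=\Lambda(m_\nu)$. By (25), $\alpha(\Lambda_\nu)\to0$. By (15), (18) and (23),
$$\max_{k\in\Lambda_\nu}\|x_{k+1}-x_k\|\to0.\tag{27}$$
By (19) and (23), we can choose $\delta_\nu\downarrow0$ so slowly that
$$\sum_{k\in\Lambda_\nu,\ h_j(x_k)\ge\delta_\nu}\sigma_{j,k}\longrightarrow0,\qquad j=1,2.\tag{28}$$
Since $\sigma_j(\Lambda_\nu)\ge1$, for large $\nu$ there is a first index $k_j=k_j(\nu)\in\Lambda_\nu$ with $h_j(x_{k_j})<\delta_\nu$.

By Lemma 5, a sequence in $K$ along which $h_j\to0$ is an approximate fixed point sequence of the $j$th mapping in (14), for $j=2$ as well as for $j=1$. The rest of this step is therefore symmetric in $j$. Passing to a further subsequence, we may assume $k_1\le k_2$. Put
$$a_\nu=x_{m_\nu},\qquad b_\nu=x_{k_2}.$$

For $m_\nu\le k<k_1$, both $h_1(x_k)$ and $h_2(x_k)$ are at least $\delta_\nu$. By (16) and (28), $a_\nu-x_{k_1}\to0$, so $h_1(a_\nu)\to0$. Let $k'$ be the last index in $[k_1,k_2]$ with $h_1(x_{k'})<\delta_\nu$. Both functions are again at least $\delta_\nu$ at $x_k$ for $k'<k<k_2$. By (16), (27) and (28), $b_\nu-x_{k'}\to0$. Hence $h_1(b_\nu)\to0$ and $h_2(b_\nu)\to0$, and $\{b_\nu\}$ is an approximate fixed point sequence of the third mapping in (14).

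Fix $r$ and let $y=y_{1,r}$. As $\nu\to\infty$,
$$\begin{aligned}\|a_\nu-P_1y\|&\le\|b_\nu-P_1y\|+o(1)\\&\le\|b_\nu-Q_{F_1}y\|+o(1)\\&\le\|a_\nu-Q_{F_1}y\|+o(1)\\&\le\|a_\nu-y\|+o(1).\end{aligned}\tag{29}$$
The first line follows from (15) and (23), because $P_1y$ is one of the $f_i$. The second is Lemma 3 for $\{b_\nu\}$. The third follows from (17), because $\sigma_2([m_\nu,k_2))\to0$ by (28). The fourth is Lemma 3 for $\{a_\nu\}$.

By (4) and (22),
$$\|a_\nu-P_1y\|^q\ge\|a_\nu-y\|^q+\frac qr\,\langle u-P_1y,J(a_\nu-y)\rangle.$$
With (29), this gives $\limsup_\nu\langle u-P_1y_{1,r},J(a_\nu-y_{1,r})\rangle\le0$. Letting $r\to\infty$ and using the uniform continuity of $J$ on bounded sets, we obtain (26).

*Step 5: conclusion.* Let $v_k=\alpha_ku+(1-\alpha_k)W_kx_k$. Then $v_k-x_{k+1}\to0$, and (4) gives
$$\|x_{k+1}-p\|^q\le\|v_k-p\|^q\le(1-\alpha_k)\|x_k-p\|^q+q\alpha_k\big(\phi_{k+1}+o(1)\big).\tag{30}$$
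Fix $\epsilon>0$ and $L>0$. Call $k$ *bad* if $\phi_k>\epsilon$. By (26), there is $\delta>0$ with $\ell(\Lambda(k))\ge\delta$ for all sufficiently large bad $k$.

For large $n$, let $m=m(n)$ be the largest integer with $\alpha([m,n))\ge L$. Then $m\to\infty$ and $\alpha([m,n))\le L+1$. Cover the bad indices in $(m,n]$ by disjoint intervals $\Lambda(k)$, each starting at the first bad index not yet covered. For large $n$, these intervals lie in one interval whose $\alpha$-sum is at most $L+1+\varepsilon_m\le L+2$. By (24), there are at most $N_0=4R(L+3)/\delta$ of them. Hence
$$\sum_{m<k\le n,\ k\text{ bad}}\alpha_{k-1}\le2N_0\varepsilon_m.$$
Iterating (30) from $m$ to $n$, and using $|\phi_k|\le R^q$, we find
$$\|x_n-p\|^q\le e^{-L}R^q+q\epsilon+2qR^qN_0\varepsilon_m+o(1).$$
Let $n\to\infty$, and then let $\epsilon\to0$ and $L\to\infty$. This gives $x_n\to p$. □

The first consequence contains [2, Theorem 12].

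**Corollary 9.** *Assume (H). If $\sum\alpha_n=\infty$ and $\alpha_n=o\big((1-\beta_n)\min\{1-c_n,t_n\}\big)$, then (13) converges strongly to $Q_{\mathcal F}u$. In particular, (2) converges strongly to $Q_{\mathcal F}0$ whenever $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$ and $\limsup c_n<1$.*

*Proof.* The relation $\alpha_n=o(\sigma_n)$ implies $\alpha\prec\sigma$. □

Theorem 8 also determines how rarely $A$ may be evaluated.

**Corollary 10.** *Let $\alpha_n=1/(n+2)$ and $\beta_n,c_n\in[0,b]$, where $b<1$. Let $t_n=1$ at times $n_1<n_2<\cdots$, and let $t_n=0$ otherwise. Then assertion (i) of Theorem 8 holds if and only if $n_{k+1}/n_k\to1$.*

*Proof.* Here $\sum\alpha_n=\infty$ and $\alpha\prec\sigma_1$. The relation $\alpha\prec\sigma_2$ is equivalent to $\alpha([n_k,n_{k+1}))\to0$, and this sum equals $\log(n_{k+1}/n_k)+o(1)$. □

For example, it is enough to evaluate $A$ when $n$ is a perfect square.

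The weights $\theta_i$ in Theorem 8 are fixed. Suppose instead that $S$ is replaced at time $n$ by
$$S_n=(1-\mu)I+\mu\sum_i\theta_{i,n}T_i,\qquad\theta_{i,n}\ge0,\quad\sum_i\theta_{i,n}=1.$$
The analogue of (iii) is then
$$\sum\alpha_n=\infty,\qquad\alpha\prec\sigma_2,\qquad\alpha\prec\{\theta_{i,n}\sigma_{1,n}\}_n\quad(i=1,\dots,N).\tag{31}$$
For $N=1$ this is (iii). For $N=2$ it is no longer sufficient.

**Theorem 11.** *There are data satisfying (H), with $N=2$ and $E=C$ a separable Hilbert space, points $u,x_0$, and controls satisfying (31), such that the sequence (13) with $S_n$ in place of $S$ does not converge weakly.*

*Proof.* Take $X$, $w_k$, $d_k$ and $\chi_i$ from Lemma 6. Let $H=X\oplus\ell_2$, and let $\{\xi_m\}_{m\ge0}$ be an orthonormal basis of the second summand, which is real. Fix $\varrho>\sup\|w_k\|$, and put $\rho(w)=(\varrho^2-\|w\|^2)^{1/2}$. We describe an itinerary on the sphere of radius $\varrho$ and then follow it by means of Lemma 7. The indices $0,1,2$ are called *colors*.

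*Step 1: arcs and polygons.* An *arc* is a curve
$$x(\varphi)=o+r(\cos\varphi\,e+\sin\varphi\,e'),\qquad0\le\varphi'\le\varphi\le\varphi''\le\pi/2,$$
where $\varphi'<\varphi''$, $r>0$, the vectors $e,e'$ are orthonormal, and $o\perp e,e'$. Its unit tangent is $v(\varphi)=-\sin\varphi\,e+\cos\varphi\,e'$. For $n\ge2$, put $\vartheta=(\varphi''-\varphi')/n$ and $\varphi_s=\varphi'+s\vartheta$. Consider the polygon with vertices
$$o+r\cos^s\!\vartheta\,(\cos\varphi_s\,e+\sin\varphi_s\,e'),\qquad s=0,\dots,n.$$
Its $s$th edge is a positive multiple of $v(\varphi_s)$. This vector is orthogonal to vertex $s$, and has nonnegative inner product with all later vertices and with $x(\varphi)$ for $\varphi_s\le\varphi\le\pi/2$. The polygon starts at $x(\varphi')$ and approaches the arc uniformly as $n\to\infty$.

*Step 2: the itinerary.* The itinerary starts at $x_0=\varrho\xi_0$ and consists of *passages* numbered $m=0,1,\dots$. Passage $m$ is of one of two kinds.

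- An *advance along $d_k$* has the single color $k\bmod3$. It first follows $w+\rho(w)\xi_m$ as $w$ runs along the segment from $w_k$ to $w_{k+1}$. Since $\langle d_k,w_k\rangle\ge0$, this is an arc with $e=\xi_m$ and $e'=d_k/\|d_k\|$. It then follows the quarter circle with $o=w_{k+1}$, $e=\xi_m$ and $e'=\xi_{m+1}$, ending at $w_{k+1}+\rho(w_{k+1})\xi_{m+1}$.
- A *return from $w_L$* has all three colors. It follows the quarter circle with $o=0$ from $w_L+\rho(w_L)\xi_m$ to $\varrho\xi_{m+1}$.

*Round* $j\ge1$ consists of advances along $d_0,\dots,d_{L_j-1}$, followed by a return from $w_{L_j}$. The integers $L_j\ge1$ are chosen in Step 3.

We insert one anchor step in each round. Put $u=2\varrho^2w_1/\|w_1\|^2$. The first arc of a round is $Y(t)=tw_1+\rho(tw_1)\xi_m$, $0\le t\le1$. For small $a\ge0$, set
$$t(a)=\frac{(2-a)\varrho^2-a\|u\|^2}{4(1-a)\varrho^2},\qquad t'(a)=(1-a)\,t(a)+\frac{2a\varrho^2}{\|w_1\|^2}.$$
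Both tend to $1/2$ as $a\to0$, and there is $\bar a\in(0,1)$ with $0<t(a)\le t'(a)<1$ for $0\le a\le\bar a$. Since $\langle u,Y(t)\rangle=2t\varrho^2$, the point $au+(1-a)Y(t(a))$ has norm $\varrho$. Hence
$$au+(1-a)Y(t(a))=Y(t'(a)).\tag{32}$$
Let $\{a_j\}\subset[0,\bar a]$ be any sequence. In round $j$, replace the first arc by its two pieces $0\le t\le t(a_j)$ and $t'(a_j)\le t\le1$, joined by the anchor step (32).

*Step 3: the data for Lemma 7.* We replace the arcs by polygons, one after another. Their edges, in order, are the segments $[p_s,p_s']$, and $\mathcal I_s$ is the set of colors of the passage. We call $\psi_{s,i}$ a *barrier of color $i$*, with *normal* $v_s+\zeta_{s,i}$.

Before round $j$, choose $L_j$ so that all barriers from earlier rounds are negative at $w_{L_j}$. This is possible because there are finitely many of them, each is negative at $0$, and $w_l\rightharpoonup0$.

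Consider the $\nu$th arc, $\nu\ge1$. We check below that
$$\text{every earlier barrier whose color belongs to this arc is negative on the arc.}\tag{33}$$
Given (33), take $n$ so large that these barriers are negative on the polygon, and that the polygon ends within $2^{-\nu}\|w_1\|/10$ of the end of the arc. Give all its edges the same $\delta_s=\delta>0$, smaller than their lengths and with $3n\delta\le2^{-\nu}\|w_1\|/10$.

On an advance, take $\zeta_{s,i}=0$. On a return from $w_L$ in passage $m$, take
$$\zeta_{s,i}=M\Big(\chi_i-\frac{\langle\chi_i,w_L\rangle}{\rho(w_L)}\,\xi_m\Big).$$
These three vectors have sum $0$ and are orthogonal to the plane of the arc. Choose $M>0$ so large that, for every edge $s$ of this polygon and every color $i$,
$$\psi_{s,i}(w_l)=-\langle v_s,w_l\rangle-M\langle\chi_i,w_l\rangle-\delta<0\qquad\text{if } l-i\equiv0,1\pmod3.\tag{34}$$
This is possible by Lemma 6(b), since $|\langle v_s,w_l\rangle|<\delta$ for $l=0$ and for all large $l$. By Step 1, condition (10) also holds between edges of the same polygon.

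It remains to check (33). First consider a barrier from an earlier arc of the same passage, which must be an advance. Its normal is a tangent of the first circle. This normal has nonnegative inner product with the later points of the first arc, and its $\xi_m$-coordinate is nonpositive. Along the following quarter circle the $X$-component is constant and the $\xi_m$-coordinate decreases. So the inner product stays nonnegative, and the barrier stays negative.

Now let the barrier $\psi$ come from an earlier passage $m$. Its normal lies in $X\oplus\operatorname{span}\{\xi_m,\xi_{m+1}\}$ and has a nonnegative $\xi_{m+1}$-coordinate. A point $x$ of a later passage has $\xi_m$-coordinate $0$ and a nonnegative $\xi_{m+1}$-coordinate. Thus $\psi(x)\le\psi(w)$, where $w$ is the $X$-component of $x$. Note also that the $X$-component of a normal from an advance along $d_k$ is a nonnegative multiple of $d_k$.

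*Case 1: $x$ lies on an advance along $d_l$ with the color of $\psi$.* Then $w\in[w_l,w_{l+1}]$. If $\psi$ comes from an advance, $\psi(w)<0$ by Lemma 6(a). If it comes from a return, $\psi(w)<0$ by (34).

*Case 2: $x$ lies on the return of round $j$.* Then $w\in[0,w_{L_j}]$. If $\psi$ comes from an earlier round, $\psi(w)<0$ by the choice of $L_j$. Otherwise $\psi$ comes from an advance along some $d_k$ with $k<L_j$, and Lemma 6(a) applies.

This proves (33), and hence (10).

*Step 4: the orbit.* Let $\Pi_0,\Pi_1,\Pi_2$ be given by Lemma 7. Starting from $x_0$, apply the products in (11) in order, with the anchor steps in their places. This gives a sequence
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Pi_{i_n}x_n,\tag{35}$$
where $\alpha_n=a_j$ at one time in round $j$, and $\alpha_n=0$ at all other times. Every color occurs between consecutive anchor times.

All the mappings used are nonexpansive, so the errors add. At the end of every arc, the orbit is therefore within
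$$\sum_{\nu\ge1}2\cdot2^{-\nu}\|w_1\|/10=\|w_1\|/5$$
of the itinerary. In every round, one arc ends with $X$-component $w_1$ and another ends with $X$-component $0$. So $\langle x_n,w_1\rangle$ is infinitely often at least $\frac45\|w_1\|^2$ and infinitely often at most $\frac15\|w_1\|^2$. Thus $\{x_n\}$ does not converge weakly.

Finally, take $a_j=\bar a/j$, $C=H$, and
$$A=I-\Pi_0,\qquad\gamma=1,\qquad T_i=2\Pi_i-I\ \ (i=1,2),\qquad\mu=\tfrac12.$$
Then (H) holds with $\eta=1$, $\lambda=1/2$ and $0\in\mathcal F$. Put $\beta_n=0$. If $i_n=0$, take $c_n=t_n=1$ and any weights. If $i_n=i\in\{1,2\}$, take $c_n=t_n=0$ and $\theta_{i,n}=1$. Then (13) becomes (35), and the three weight sequences in (31) are the indicators of the three colors.

An interval containing $r$ anchor times, all from round $j$ or later, has $\alpha$-sum at most $r\bar a/j$ and contains each color at least $r-1$ times. Since also $\sum a_j=\infty$, condition (31) holds. □

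Omitting the anchor steps gives the following result.

**Corollary 12.** *There are four closed convex subsets $K_0,\dots,K_3$ of a separable Hilbert space, all containing $0$, and a sequence $y_{n+1}=P_{K_{j_n}}y_n$ that uses each metric projection infinitely often and does not converge weakly.*

*Proof.* Carry out the preceding construction with $a_j=0$ for all $j$. In $H\oplus\mathbb R$, let $K_i$ be the epigraph of $g_i$ for $i=0,1,2$, and let $K_3=H\times\{0\}$. Since $g_i\ge0$, projecting $(x,0)$ onto $K_i$ amounts to minimizing $\|y-x\|^2+g_i(y)^2$ over $y\in H$. Hence $P_{K_3}P_{K_i}(x,0)=(\Pi_ix,0)$. So the points $(x_n,0)$ from (35) form a subsequence of an orbit of the four projections. □

*Remark 13.* Theorem 8 improves [2, Theorem 12] by removing the weak sequential continuity of $J$, allowing variable and vanishing steps, and replacing the control conditions by a necessary and sufficient one. Necessity refers to convergence on all problems; a particular problem may need less. The theorem applies in every $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$. The last assertion of Corollary 9, where the weights stay away from zero, is within reach of the methods of [6–8]. The new part is the treatment of arbitrary controls, through Lemma 5 and the comparison (29). The idea of following an orbit until another constraint first becomes active comes from the study of unrestricted products [11, 12].

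*Remark 14.* By [11], the number four in Corollary 12 cannot be lowered. We know of no earlier example in which such a product fails to converge weakly. Several devices in the construction come from examples of failure of norm convergence. Steering an orbit with an epigraph and a hyperplane is due to Hundal [17]. Chaining almost lossless rotations through new orthogonal directions appears in [17–19]. A firmly nonexpansive example built from a curve and a mesh is given in [20]. The additional ingredients here are the three-colored path of Lemma 6 and the return passage.
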